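# A Complete Separation Criterion for Joint Causal Inference with Arbitrary Experimental Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint Causal Inference (JCI) pools datasets and describes the experimental design with dummy variables, which are deterministically related. Magliacane, Claassen and Mooij proved that D-separation is complete for two patterns of such relations and conjectured the same for all patterns. We introduce *design-separation*, a criterion that gives exactly the conditional independences entailed by a causal DAG and any fixed design, whatever its deterministic relations and sample sizes. It can be decided in polynomial time. Almost all mechanisms produce no further independences, both for finite state spaces (including binary ones) and for linear Gaussian systems with shift interventions. As consequences, we prove the conjecture and characterize the individual designs for which D-separation is complete. We also show that no criterion based only on the graph and on the independences and deterministic relations among the dummy variables can be exact for every design.

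**Keywords:** Causal Inference, Conditional Independence, Deterministic Relations, Experimental Design, Faithfulness

## 1. Introduction

Constraint-based causal discovery relies on knowing which independences a causal model forces on the data. For an ordinary causal DAG, these are the d-separations. When several experiments are pooled, the choices of the experimenter can force more.

Joint Causal Inference (Magliacane et al., 2017) records these choices in a regime variable and in intervention variables that are functions of it. The main theorem of that work (Theorem 6) says that D-separation is complete if the only deterministic relations are that the regime determines each intervention variable and, possibly, that all intervention variables together determine the regime. The authors conjecture that this restriction is unnecessary.

Completeness in that sense concerns the independences common to *all* designs with the given deterministic relations. An analyst, however, has one known design, which is often balanced or nested on purpose. Such a design can entail independences that D-separation misses.

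In this work we determine the entailed independences for every fixed design. We (1) give a sound and complete criterion, to which almost all discrete models and almost all Gaussian shift models are faithful (Theorem 7); (2) characterize the designs for which it reduces to D-separation (Theorem 9); (3) prove the conjecture (Corollary 10); and (4) decide the criterion in polynomial time (Proposition 11). We then extend it to noise-free system variables and to continuous contexts.

## 2. Preliminaries

This section fixes notation and states the published results that the proofs use. Sets of variables are written in boldface.

### 2.1 Graph terminology

In a DAG $\mathcal G$, we write $\mathrm{PA}(V)$ for the parents of $V$, and $\mathrm{AN}(\mathbf W)$ for the ancestors of $\mathbf W$, including $\mathbf W$ itself. The *tail* of an edge $U\to V$ is $U$. Paths do not repeat nodes. A node is a *collider* on a path if two edges of the path point into it. All other nodes of the path, including its ends, are *non-colliders*.

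### 2.2 Independences and d-separation

A *query* is a triple of disjoint sets $\mathbf X,\mathbf Y,\mathbf W$ with $\mathbf X,\mathbf Y$ nonempty. The set $\mathbf W$ *d-separates* $\mathbf X$ and $\mathbf Y$ if every path between them has a collider outside $\mathrm{AN}(\mathbf W)$ or a non-collider in $\mathbf W$. We use three standard facts.

- *Markov property.* In any Bayesian network, d-separation implies $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf W$ (Lauritzen et al., 1990).
- *Moralization.* d-separation is equivalent to separation by $\mathbf W$ in the undirected graph on $\mathrm{AN}(\mathbf X\cup\mathbf Y\cup\mathbf W)$ that joins nodes that are adjacent or have a common child in this set (Lauritzen et al., 1990).
- *Gaussian completeness.* Every DAG has a linear Gaussian model with positive noise variances that is *faithful*, meaning that its only independences are the d-separations (Spirtes et al., 2000, Theorem 3.2).

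### 2.3 Deterministic relations and D-separation

Let $\mathcal D$ be the complete set of deterministic relations of a distribution. We write $\mathrm{DET}(\mathbf W)$ for the variables that are functions of $\mathbf W$ according to $\mathcal D$.

**Definition 1** *The sets $\mathbf X$ and $\mathbf Y$ are **D-separated** by $\mathbf W$ if every path between them has a collider outside $\mathrm{AN}(\mathbf W)$ or a non-collider in $\mathrm{DET}(\mathbf W)$. A path with neither is **D-open**.*

D-separation implies conditional independence in every distribution that is Markov to $\mathcal G$ and has the relations $\mathcal D$ (Spirtes et al., 2000, Section 3.8). A distribution is *D-faithful* if it has no other independences.

## 3. Related work

Geiger et al. (1990) proved that D-separation is complete when determinism comes from variables that are functions of their parents. Magliacane et al. (2017) reduced their theorem to this one. The later version of JCI (Mooij et al., 2020) assumes by default that the context distribution has no conditional independences, and notes that balanced factorial designs violate this assumption. We place no condition on the design.

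Faithfulness is typical in linear Gaussian networks (Spirtes et al., 2000), discrete networks (Meek, 1995) and nonparametric networks (Boeken et al., 2026). These results let every mechanism vary, whereas here the distribution of the dummy variables is fixed and may be degenerate. Saeed et al. (2020) study faithfulness for Gaussian mixtures of DAGs in which each changing mechanism depends on the full mixture index. This corresponds to using the regime as the only dummy variable.

The closest result is the completeness theorem for factored spaces (Garrabrant, 2021; Garrabrant et al., 2024). It characterizes the independences that hold under *all* product distributions on a finite product space. It covers arbitrary deterministic functions, but lets the regime probabilities vary, so it does not capture independences due to balance. Its criterion is also defined on the whole, exponentially large, product space. That criterion always satisfies the composition axiom and ours does not (Section 4.1), so ours is not an instance of it. We take two ideas from that work: treating each value of the conditioning variables separately, and applying unique factorization to probability polynomials.

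For a design with a single regime, our criterion becomes the edge-deletion test for d-separation (Darwiche, 2009). Other borrowed constructions are credited where they are used.

## 4. Design-separation

A **design** $\Delta$ consists of a regime variable $R$ with $n$ values, their probabilities $p(r)>0$, and intervention variables $I_i=g_i(R)$. Together, $R$ and the $I_i$ form the set $\mathbf C$ of *dummy variables*. The remaining variables form the finite set $\mathbf S$ of *system variables*, some of which may be hidden.

**Assumption 1** *In the causal DAG $\mathcal G$ on $\mathbf C\cup\mathbf S$, the node $R$ has no parents and is the only parent of each $I_i$. The dummy variables are distributed according to $\Delta$. Each system variable has a standard Borel state space and is drawn from a Markov kernel given its parents, called its mechanism.*

We call a choice of state spaces and mechanisms a *model*. An independence is *entailed* by $(\mathcal G,\Delta)$ if it holds in every model. Assumption 1 allows edges from $R$ to system variables, so it is slightly more general than the original JCI setting. A *Gaussian shift model* has the form

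$$V=\sum_{U\in \mathrm{PA}(V)\cap\mathbf S}\beta_{UV}\,U+\mu_V\big(\mathrm{PA}(V)\cap\mathbf C\big)+\sigma_VE_V,\qquad V\in\mathbf S,$$

with independent standard normal $E_V$. Its parameters are the $\beta_{UV}$, the $\sigma_V>0$ and the values of the functions $\mu_V$.

For a query, put $\mathbf W_C=\mathbf W\cap\mathbf C$, $\mathbf W_S=\mathbf W\cap\mathbf S$ and

$$\mathbf N=\mathbf X\cup\mathbf Y\cup\big(\mathrm{AN}(\mathbf X\cup\mathbf Y\cup\mathbf W)\cap\mathbf S\big).$$

A **stratum** is a value $s$ of $\mathbf W_C$ with positive probability. If $\mathbf W_C$ is empty, there is one stratum. We write $\mathcal P_s$ and $\mathbb E_s$ for probability and expectation given $\mathbf W_C=s$. This conditioning leaves the mechanisms unchanged, and $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf W$ holds iff $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf W_S\ [\mathcal P_s]$ holds for all $s$.

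**Definition 2** *The **input** $Z_V$ of $V\in\mathbf N$ is the tuple of its dummy parents if $V$ is a system variable, and $V$ itself otherwise. Write $Z_{\mathbf L}=(Z_V)_{V\in\mathbf L}$. A set $\mathbf L\subseteq\mathbf N$ is a **split** in stratum $s$ if $Z_{\mathbf L}\perp\!\!\!\perp Z_{\mathbf N\setminus\mathbf L}\ [\mathcal P_s]$. The minimal nonempty splits are the **components**.*

Splits do not depend on the mechanisms.

**Lemma 3** *The components partition $\mathbf N$, their inputs are mutually independent, and the splits are exactly the unions of components. If $\mathbf B$ is a split, $\mathbf L\subseteq\mathbf B$ and $Z_{\mathbf L}\perp\!\!\!\perp Z_{\mathbf B\setminus\mathbf L}\ [\mathcal P_s]$, then $\mathbf L$ is a split.*

**Proof** In the last statement, $Z_{\mathbf L}$, $Z_{\mathbf B\setminus\mathbf L}$ and $Z_{\mathbf N\setminus\mathbf B}$ are mutually independent, which proves it. Applying it to the intersection of two splits shows that splits are closed under intersection. They are also closed under complement, so they form a Boolean algebra whose atoms are the components. The input of each component is independent of all other inputs jointly, which gives mutual independence. ■

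In particular, two nodes with dependent inputs lie in the same component, and a node with constant input is a component by itself.

**Definition 4** *A **link** is an edge $U\to V$ of $\mathcal G$ with $U,V\in\mathbf N\cap\mathbf S$ and $U\notin\mathbf W$. The undirected graph $\mathcal H_s$ on $\mathbf N$ joins two nodes if they are the ends of a link or lie in the same component in stratum $s$. The query is **separated in $s$** if $\mathcal H_s$ has no path from $\mathbf X$ to $\mathbf Y$. It is **design-separated** if it is separated in every stratum.*

By Lemma 3, separation in $s$ is equivalent to the following condition:

$$\text{some split }\mathbf L\text{ contains }\mathbf X,\text{ avoids }\mathbf Y,\text{ and contains both ends or neither end of each link.}\tag{1}$$

We need two more lemmas. The first lets us assume that $\mathbf X$ and $\mathbf Y$ consist of system variables.

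**Lemma 5** *For each dummy variable $V\in\mathbf X\cup\mathbf Y$, add a childless system variable $V'$ whose only parent is $V$, and replace $V$ by $V'$ in the query. The graphs $\mathcal H_s$ are unchanged up to renaming. Independence in the old query, given $\mathbf W$, a stratum, or a value of $\mathbf W$, implies the corresponding independence in the new query. The converse holds if each $V'$ is a copy of $V$.*

**Proof** The nodes $V$ and $V'$ have the same input and lie on no link. The new sets are obtained from $\mathbf X$ and $\mathbf Y$ by separate, independent randomizations, and this preserves conditional independence. The statement about copies is immediate. ■

**Lemma 6** *Let $(\theta_V)_{V\in\mathbf N}$ be disjoint groups of indeterminates. Let $(q_{xy})$ be a finite matrix of nonzero real polynomials, each of total degree at most one in each group, whose $2\times2$ minors all vanish. Then there is $\mathbf L\subseteq\mathbf N$ such that $q_{xy}=\varphi_x\psi_y$, where the $\varphi_x$ are polynomials in $\theta_{\mathbf L}$ and the $\psi_y$ are polynomials in $\theta_{\mathbf N\setminus\mathbf L}$.*

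**Proof** Divide one row by the greatest common divisor of its entries, and call the result $(\psi_y)$. Each row $x$ equals $(\psi_y)$ times a rational function $\varphi_x$. By unique factorization, the reduced denominator of $\varphi_x$ divides every $\psi_y$, so it is constant.

Let $\mathbf L$ be the set of $V$ such that some $\varphi_x$ involves $\theta_V$. If some $\psi_y$ involved the same group, then $q_{xy}$ would have degree at least two in it. ■

We can now prove the main result. "Almost all" refers to Lebesgue measure on the parameters of the mechanisms, with the design held fixed.

**Theorem 7** *Under Assumption 1, for every design $\Delta$, an independence is entailed by $(\mathcal G,\Delta)$ if and only if its query is design-separated. More precisely:*

1. *If a query is separated in $s$, then $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf W_S\ [\mathcal P_s]$ in every model.*
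2. *Fix finite state spaces with at least two states for the system variables. For almost all mechanisms, whenever a query is not separated in $s$, the sets $\mathbf X$ and $\mathbf Y$ are dependent given $\mathbf W_C=s$ and $\mathbf W_S=w$, for every value $w$.*
3. *For almost all Gaussian shift models, whenever a query is not separated in $s$, we have $\mathbf X\not\perp\!\!\!\perp\mathbf Y\mid\mathbf W_S\ [\mathcal P_s]$.*

**Proof** *Part 1.* By Lemma 5, assume $\mathbf N\subseteq\mathbf S$. Take $\mathbf L$ as in (1), and let $\mathbf M=\mathbf N\setminus\mathbf L$. To the subgraph of $\mathcal G$ on $\mathbf N$, add a root $Z_{\mathbf L}$ pointing to all of $\mathbf L$ and a root $Z_{\mathbf M}$ pointing to all of $\mathbf M$. The two roots are independent under $\mathcal P_s$, and $\mathbf N$ contains the system parents of its members. So these variables form a Bayesian network on the new DAG.

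Any path from $\mathbf X$ to $\mathbf Y$ in this DAG uses an edge between $\mathbf L$ and $\mathbf M$. That edge is not a link, so its tail is in $\mathbf W_S$. The tail is a non-collider and blocks the path. The Markov property gives the claim.

*Part 2.* There are finitely many queries, strata and values, so fix one of each. Label the states so that every system variable has states $0$ and $1$ and $w$ is the all-ones vector $\mathbf 1$. Let $\theta_V$ be the conditional probabilities of the states of $V$ other than $0$, and put

$$q_{xy}=\mathcal P_s(\mathbf X=x,\ \mathbf Y=y,\ \mathbf W_S=\mathbf 1).$$

These are polynomials in the parameters, and dependence means that some $2\times 2$ minor is nonzero. A nonzero polynomial vanishes only on a null set. It therefore suffices to assume that all minors vanish for all mechanisms, and to derive (1). By Lemma 5, with binary new variables, we may assume $\mathbf N\subseteq\mathbf S$.

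The parameter set has nonempty interior, so the minors vanish as polynomials. Each $q_{xy}$ is a linear combination of products that contain one conditional probability for each $V\in\mathbf N$. It thus has degree at most one in each $\theta_V$. It is also nonzero, being positive for positive mechanisms. Lemma 6 gives a partition $\mathbf N=\mathbf L\cup\mathbf M$ with

$$q_{xy}=\varphi_x(\theta_{\mathbf L})\,\psi_y(\theta_{\mathbf M}).\tag{2}$$

We verify (1) for this $\mathbf L$ by evaluating (2) at three families of mechanisms. All of them use only the states $0$ and $1$.

*(a) $\mathbf L$ is a split.* Choose functions $f_V$ with values in $[0,1]$. If all system parents of $V$ equal $1$, let $V=1$ with probability $f_V(Z_V)$. Otherwise let $V=0$. Every node of $\mathbf N$ is an ancestor of $\mathbf X\cup\mathbf Y\cup\mathbf W_S$, so this set equals $\mathbf 1$ exactly when all of $\mathbf N$ does. Hence

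$$q_{\mathbf 1\mathbf 1}=\mathbb E_s\prod_{V\in\mathbf N}f_V(Z_V).$$

Take the $f_V$ to be indicators of single values. Then (2) expresses $\mathcal P_s(Z_{\mathbf L}=z,Z_{\mathbf M}=z')$ as a function of $z$ times a function of $z'$, so $\mathbf L$ is a split.

*(b) $\mathbf X\subseteq\mathbf L$ and $\mathbf Y\subseteq\mathbf M$.* For $U\in\mathbf X$, let $x^U$ be $\mathbf 1$ with the coordinate $U$ changed to $0$. By (2), wherever $q_{\mathbf 1\mathbf 1}\neq0$, the ratio

$$\rho_U=q_{x^U\mathbf 1}/q_{\mathbf 1\mathbf 1}$$

depends only on $\theta_{\mathbf L}$. Let $U=1$ with probability $t$, regardless of its parents, and let all other system variables equal $1$. Then $\rho_U=(1-t)/t$. It varies when only $\theta_U$ varies, so $U\in\mathbf L$. The argument for $\mathbf Y$ is symmetric.

*(c) The ends of a link $U\to V$ lie on the same side.* Choose a directed path, possibly of length zero, from $V$ to $\mathbf X\cup\mathbf Y\cup\mathbf W_S$. It avoids $U$ by acyclicity. Use the following mechanisms:

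- $U=1$ with probability $t$;
- $V=1$ with probability $a$ if $U=1$, and with probability $b$ otherwise;
- each later node on the path copies its predecessor;
- all other system variables equal $1$.

Only $\theta_U$ depends on $t$, and only $\theta_V$ depends on $(a,b)$. Recall that $U\notin\mathbf W$.

If $U\notin\mathbf X\cup\mathbf Y$, then $q_{\mathbf 1\mathbf 1}=ta+(1-t)b$. Its values at $t=1,0$ and $(a,b)=(1,0),(0,1)$ form an identity matrix. So it is not a function of $t$ times a function of $(a,b)$, and by (2) the nodes $U$ and $V$ lie on the same side.

If $U\in\mathbf X$, then $U\in\mathbf L$ by (b). The ratio $\rho_U=(1-t)b/(ta)$ varies with $\theta_V$, so $V\in\mathbf L$ too. The case $U\in\mathbf Y$ is symmetric.

This proves (1), and hence part 2. Parts 1 and 2 together give the first statement of the theorem.

*Part 3* is proved in Appendix A. ■

### 4.1 Design-separation improves on D-separation

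In the following examples, the system variables are $X_1,X_2,X_3$, and the only parent of $X_j$ is $I_j$.

*A fractional factorial design.* Let $I_1,I_2$ be independent fair bits and let $I_3=I_1\oplus I_2$. Any two inputs are independent, so the $X_j$ are pairwise design-separated, although no pair is D-separated. If a query involves all three $X_j$, they form one component. Thus $X_1\perp\!\!\!\perp X_2$ and $X_1\perp\!\!\!\perp X_3$ are entailed, while $X_1\perp\!\!\!\perp\{X_2,X_3\}$ is not. In other words, composition fails.

*A nested design.* Let four regimes give $(I_1,I_2,I_3)$ the values $(0,0,0)$, $(0,1,0)$, $(1,0,0)$ and $(1,0,1)$. This describes two laboratories, indexed by $I_1$, each testing its own drug. No intervention variable is determined by the other two, so the design meets the restriction of Magliacane et al. (2017). In each stratum of $I_1$, one of $I_2,I_3$ is constant. Hence $X_2\perp\!\!\!\perp X_3\mid I_1$ is entailed for all sample sizes, although the path through $R$ is D-open.

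One might try to repair D-separation by supplying it with the independences of the design. This cannot succeed.

**Proposition 8** *There are a graph and two designs, with the same deterministic relations and the same conditional independences among the dummy variables, that entail different independences.*

**Proof** Let $\Delta$ have eight regimes, in which $I_0,I_1,I_2$ are independent fair bits. Put $I_3=I_1$ if $I_0=0$, and $I_3=I_2$ otherwise. Consider $X_1\perp\!\!\!\perp X_2\mid\{X_3,I_0\}$ in the graph above, with $I_0$ childless. The components are $\{X_1,X_3\},\{X_2\}$ in stratum $0$, and $\{X_1\},\{X_2,X_3\}$ in stratum $1$. So the independence is entailed.

Let $\Delta'$ consist of two independent copies of $\Delta$, each dummy variable being the pair of its copies. Every joint entropy doubles, so the conditional independences and deterministic relations are unchanged. In the stratum $I_0=(0,1)$, the variable $I_3$ shares its first coordinate with $I_1$ and its second with $I_2$. There is then a single component, so the independence is not entailed. ■

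### 4.2 Completeness of D-separation as a special case

Here $\mathcal D$ is the complete set of deterministic relations of the design. Positive finite-state mechanisms and Gaussian shift mechanisms add no further relations, because their joint distribution has a positive density with respect to the product of the design distribution and counting or Lebesgue measure.

**Theorem 9** *Under Assumption 1, the following are equivalent:*

1. *For every $\mathbf K\subseteq\mathbf C$, any two distinct dummy variables outside $\mathrm{DET}(\mathbf K)$ are dependent given $\mathbf K$.*
2. *D-separation and design-separation coincide.*
3. *Almost all models in each class of Theorem 7(2) and 7(3) are D-faithful.*

**Proof** $(1)\Rightarrow(2)$. A D-separation gives an independence in all positive binary models, so it is a design-separation by Theorem 7(2).

Conversely, let $\pi$ be a D-open path from $\mathbf X$ to $\mathbf Y$. Each of its nodes is an ancestor of an end or of a collider, so its system nodes lie in $\mathbf N$. The tails of its edges are non-colliders, so its edges between system nodes are links. If $\pi$ has no dummy node, it is a path in every $\mathcal H_s$.

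Otherwise, let $I$ and $J$ be its first and last dummy nodes. Dummy nodes are never colliders, so $I,J\notin\mathrm{DET}(\mathbf W_C)$. There is a stratum $s$ in which $I$ and $J$ are dependent. For $I\ne J$ this is condition 1, and for $I=J$ it says that $I$ is not constant in every stratum.

Let $U$ be the node before $I$ on $\pi$, or $I$ itself if there is none. Define $V$ likewise, after $J$. Then $I$ is a coordinate of $Z_U$ and $J$ is a coordinate of $Z_V$, so $U$ and $V$ lie in one component. The initial and final segments of $\pi$ complete a path from $\mathbf X$ to $\mathbf Y$ in $\mathcal H_s$.

$(2)\Rightarrow(3)$ follows from Theorem 7.

$(3)\Rightarrow(1)$. If $I,J\notin\mathrm{DET}(\mathbf K)$, then $R\notin\mathrm{DET}(\mathbf K)$. So the path $I\leftarrow R\to J$, or the single edge if one of the two is $R$, is D-open. D-faithfulness makes $I$ and $J$ dependent given $\mathbf K$. ■

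The conjecture of Magliacane et al. (2017) now follows, with a single model witnessing all D-connections at once.

**Corollary 10** *D-separation is complete for arbitrary deterministic relations among the dummy variables. Specifically, let $\mathcal D$ be the complete set of relations of any design, and let $\mathcal G$ be as in Assumption 1. There are a design and a model with binary system variables that has exactly the relations $\mathcal D$, and whose independences are exactly the D-separations. The distribution of this model in each regime is faithful to the subgraph on $\mathbf S$.*

**Proof** We use a weighted Armstrong relation (Armstrong, 1974; Beeri et al., 1984). Let $\mathbf K_1,\dots,\mathbf K_k$ be the proper subsets of $\mathbf C$ with $\mathrm{DET}(\mathbf K_j)=\mathbf K_j$. None of them contains $R$.

Define regimes $0,\dots,k$. In regime $0$, all dummy variables equal $0$. In regime $j\geq1$, those in $\mathbf K_j$ equal $0$ and the others equal $j$. Give regime $0$ weight $k^2+1$ and every other regime weight $1$, and normalize.

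Two distinct regimes agree exactly on a set $\mathbf K_j$ or $\mathbf K_j\cap\mathbf K_l$, and each $\mathbf K_j$ occurs. So in this design, a set $\mathbf K$ determines the intersection of all $\mathbf K_j\supseteq\mathbf K$, read as $\mathbf C$ if there are none. This intersection is $\mathrm{DET}(\mathbf K)$, so the design has exactly the relations $\mathcal D$.

Suppose $I,J\notin\mathrm{DET}(\mathbf K)=\mathbf K_j$. The stratum $s$ in which $\mathbf K$ is zero contains the regimes $0$ and $j$, so its total weight $\tau$ exceeds $k^2$. Then

$$\mathcal P_s(I\ne0,J\ne0)\ \ge\ 1/\tau\ >\ k^2/\tau^2\ \ge\ \mathcal P_s(I\ne0)\,\mathcal P_s(J\ne0).$$

Thus condition 1 of Theorem 9 holds, and almost all binary models are D-faithful. Faithfulness within each regime follows from Theorem 7(2) with $R\in\mathbf W$, since a d-connecting path inside $\mathbf S$ consists of links. ■

## 5. A strategy for deciding design-separation

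There are exponentially many candidate splits, and the factorial example shows that pairwise tests do not identify the components. They can instead be built one node at a time.

**Proposition 11** *Given $\mathcal G$, a query, and the table of the design with rational probabilities, design-separation can be decided in polynomial time.*

**Proof** Fix a stratum, and define splits and components of subsets of $\mathbf N$ as in Definition 2. Suppose that the components of $\mathbf N'$ are known and that a node $V$ is added.

A component of $\mathbf N'\cup\{V\}$ that omits $V$ is a split of $\mathbf N'$, and it is minimal there by the last statement of Lemma 3. Conversely, a component of $\mathbf N'$ that is still a split is still minimal, because any smaller split would also be a split of $\mathbf N'$. So we keep the old components that are still splits, and merge all the others with $V$.

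This takes at most $|\mathbf N|^2$ tests in each of at most $n$ strata. Each test compares a joint probability with a product of marginals for at most $n^2$ pairs of values. A graph search in each $\mathcal H_s$ completes the decision. ■

## 6. Extensions

### 6.1 Noise-free system variables

Suppose that the variables in $\mathbf F\subseteq\mathbf S$ are known to be functions of their parents, as in Geiger et al. (1990). We use a variant of functional elimination (Chen and Darwiche, 2024). Let $\mathcal G^{\mathbf W}$ have the same nodes as $\mathcal G$. It has an edge $U\to V$ when $U\notin\mathbf F\setminus\mathbf W$ and $\mathcal G$ has a directed path of positive length from $U$ to $V$ with all interior nodes in $\mathbf F\setminus\mathbf W$.

**Corollary 12** *An independence holds in all models for $(\mathcal G,\Delta)$ with deterministic mechanisms on $\mathbf F$ if and only if its query is design-separated in $\mathcal G^{\mathbf W}$.*

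**Proof** Substituting the functions on $\mathbf F\setminus\mathbf W$ into the other mechanisms turns any such model into a model for $\mathcal G^{\mathbf W}$. Sufficiency follows from Theorem 7(1).

If separation fails, Theorem 7(2) gives a binary model for $\mathcal G^{\mathbf W}$ in which $(q_{xy})$ has a nonzero minor. For $V\in\mathbf F\cap\mathbf W$, this minor is a quadratic form in the vector of conditional probabilities of $V=1$. A nonzero quadratic form is nonzero at a standard basis vector or at a sum of two distinct ones. So we can make these mechanisms deterministic, one at a time, while keeping the minor nonzero.

Next, replace each $V\in\mathbf F\setminus\mathbf W$ by the tuple of its parents in $\mathcal G^{\mathbf W}$. The old variable was childless and was a randomized function of the new one, so the dependence persists. Every $\mathcal G^{\mathbf W}$-parent of a system variable is now a $\mathcal G$-parent of it, or a coordinate of one. We have therefore obtained a model for $\mathcal G$ that is deterministic on $\mathbf F$. ■

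### 6.2 Continuous contexts

**Corollary 13** *Let the dummy variables take values in standard Borel spaces, with any distribution of $R$, and define $\mathcal P_s$ by a regular conditional distribution. An independence is entailed if and only if its query is separated in $s$ for almost every value $s$ of $\mathbf W_C$.*

**Proof** The proof of Theorem 7(1) applies to each $s$ and gives sufficiency.

For necessity, assume $\mathbf N\subseteq\mathbf S$ by Lemma 5. For each input, choose a refining sequence of finite partitions that generates its $\sigma$-algebra. Consider the binary models with rational probabilities that depend on the inputs only through their cells at some level $j$. There are countably many, so for almost every $s$ the minors of $(q_{xy})$ vanish in all of them. By continuity they also vanish for real probabilities.

Fix such an $s$, and apply the proof of Theorem 7(2) with the level-$j$ cells as inputs. It gives a set $\mathbf L_j$ satisfying (1) for these cells. Some set $\mathbf L$ occurs for infinitely many $j$. Its two sides are then independent at every level, so $\mathbf L$ is a split for the original inputs. ■

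## 7. Conclusions and discussion

Design-separation describes exactly the independences that a causal DAG entails under a known experimental design, and it can be evaluated efficiently. Unlike D-faithfulness, faithfulness to design-separation holds for almost all mechanisms under every finite design. It is therefore a suitable assumption for constraint-based discovery from balanced or nested experiments.

Corollary 10 does not extend to arbitrary relations among system variables. Take the graph $A\to M\leftarrow B$, $M\to A'$, where $M=(A,B)$ and $A'$ is a nonconstant function of $A$, with $B$ nonconstant. These relations and the Markov property entail $A'\perp\!\!\!\perp B$, yet the path $B\to M\to A'$ is D-open.

Our results assume an acyclic system and a design that the system does not influence. Feedback and adaptive designs are not covered. It also remains to characterize the graphs that have the same design-separations under a given design.

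## Appendix A. Proofs

We first show that a component can transmit dependence between any two nonzero linear combinations of its shifts. The last step of this proof is a probabilistic counterpart of a lemma on entangled states due to Popescu and Rohrlich (1992), whose proof was completed by Gachechiladze and Gühne (2016).

**Lemma 14** *Let $\mathbf B$ be a component in stratum $s$ with at least two elements. Let $a,b\in\mathbb R^{\mathbf B}$ be nonzero, and let $\ell\in\mathbb R^{\mathbf B}$ have no zero entry. For functions $(\mu_V)_{V\in\mathbf B}$, let $\Gamma$ be the covariance matrix of $m=(\mu_V(Z_V))_{V\in\mathbf B}$ under $\mathcal P_s$ reweighted by $\exp(\ell^\top m)$. Then the functions can be chosen so that $a^\top\Gamma b\ne0$.*

**Proof** By rescaling the $\mu_V$ and the entries of $a$ and $b$, assume that all $\ell_V=1$. For each value $z$ of $Z_V$ with positive probability under $\mathcal P_s$, put $y_{Vz}=\mu_V(z)$ and $f_V(z)=e^{y_{Vz}}$. Let $c_{Uz,Vz'}(f)$ be the reweighted covariance of the indicators of $Z_U=z$ and $Z_V=z'$. It is a rational function of $f$, and

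$$a^\top\Gamma b=\sum_{U,z,V,z'}a_Ub_V\,c_{Uz,Vz'}(f)\,y_{Uz}\,y_{Vz'}.$$

Suppose that this vanishes for all real $y$. After clearing denominators, the identity extends to complex $y$. Replacing $y$ by $y+2\pi i\nu$, for an integer vector $\nu$, leaves $f$ unchanged. The resulting polynomial in $\nu$ vanishes on all integer vectors, so its quadratic part is zero. Thus, for all positive $f$ and all indices,

$$(a_Ub_V+a_Vb_U)\,c_{Uz,Vz'}(f)=0.\tag{3}$$

No input in $\mathbf B$ is constant, so $c_{Uz,Uz}>0$, and (3) gives $a_Ub_U=0$ for every $U$. Choose $U,V$ with $a_U\neq0$ and $b_V\ne0$. Then $U\ne V$ and $a_V=0$. By (3), $Z_U$ and $Z_V$ are independent under every reweighting. Hence the matrix of polynomials

$$q_{zz'}(f)=\mathbb E_s\Big[1_{\{Z_U=z,\,Z_V=z'\}}\prod_{V'\in\mathbf B}f_{V'}(Z_{V'})\Big]$$

has vanishing $2\times2$ minors. Its entries are nonzero, since $q_{zz'}(1)=\mathcal P_s(Z_U=z)\mathcal P_s(Z_V=z')$. Lemma 6 gives $q_{zz'}=\varphi_z(f_{\mathbf L})\psi_{z'}(f_{\mathbf B\setminus\mathbf L})$ for some $\mathbf L\subseteq\mathbf B$.

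The ratio of two entries in one column varies with $f_U$, so $U\in\mathbf L$. Likewise $V\notin\mathbf L$. Summing over $z,z'$ and evaluating at indicator functions shows that $Z_{\mathbf L}\perp\!\!\!\perp Z_{\mathbf B\setminus\mathbf L}\ [\mathcal P_s]$. By Lemma 3, $\mathbf L$ is a split, contradicting the minimality of $\mathbf B$. ■

**Proof of Theorem 7(3)** Fix a query that is not separated in $s$. Under $\mathcal P_s$, the variables $(\mathbf X,\mathbf Y,\mathbf W_S)$ have a density $q$, taken with respect to counting measure on dummy coordinates. It is continuous in its real arguments and analytic in the parameters. Independence is equivalent to

$$q(x,y,w)\,q(x',y',w)=q(x,y',w)\,q(x',y,w)$$

for all arguments. The parameter space is connected, and a nonzero analytic function on it vanishes only on a null set. So it suffices to find one model with dependence.

By Lemma 5, with Gaussian new variables, assume $\mathbf N\subseteq\mathbf S$. Let $\pi$ be a shortest path in $\mathcal H_s$ from $\mathbf X$ to $\mathbf Y$, with ends $X$ and $Y$. Move the other elements of $\mathbf X\cup\mathbf Y$ into $\mathbf W$. This preserves $\mathbf N$, the components and $\pi$. By weak union, dependence in the new query implies dependence in the old one. Put $\mathbf O=\{X,Y\}\cup\mathbf W_S$. We will make $\partial_X\partial_Y\log q$ nonzero at some point, which rules out independence.

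Let $\mu=(\mu_V(Z_V))_{V\in\mathbf N}$. Solving the structural equations gives $\mathbf O=T(\mu+\mathrm{diag}(\sigma)E)$, where the matrix $T$ of total effects has full row rank. Define

$$\Omega=\big(T\,\mathrm{diag}(\sigma^2)\,T^\top\big)^{-1},\qquad A=T^\top\Omega,\qquad Q=T^\top\Omega T.$$

Then

$$q(o)\ \propto\ \exp\big(-\tfrac12o^\top\Omega o\big)\ \mathbb E_s\exp\big(\mu^\top Ao-\tfrac12\mu^\top Q\mu\big).\tag{4}$$

*Step 1: choosing $\beta$ and $\sigma$.* To the subgraph of $\mathcal G$ on $\mathbf N$, add a root $\xi_V\to V$ for each $V$. Take $\beta$ and $\sigma$ from a linear Gaussian model faithful to this DAG, and let $\gamma_V$ be the coefficient of $\xi_V\to V$. Each $\xi_V$ is an ancestor of some element of $\mathbf O$, and so is correlated with it. Hence $T$ has no zero column, and $A$ has no zero row.

In this auxiliary model, the precision matrix of $(\mathbf O,\xi)$ has the following entries:

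- $\Omega_{XY}$ at $(X,Y)$;
- $-\gamma_VA_{VX}$ at $(\xi_V,X)$, and likewise for $Y$;
- $\gamma_U\gamma_VQ_{UV}$ at $(\xi_U,\xi_V)$, for $U\ne V$.

By faithfulness, such an entry is nonzero if its two variables are d-connected given the rest of $(\mathbf O,\xi)$. All nodes are ancestors of $\mathbf O$. By moralization, it is therefore enough that the two variables are joined by a path whose interior non-colliders lie outside $(\mathbf O,\xi)$.

If $\Omega_{XY}\neq0$, then $\mu=0$ gives the required dependence. So assume $\Omega_{XY}=0$. Then $\pi$ does not consist of links alone, since its interior non-colliders would be tails of links and would lie outside $\mathbf O$.

Delete the edges of $\pi$ that are not links. Each deleted edge lies within a component with at least two elements. Each remaining piece, other than the first and the last, has distinct ends, because $\pi$ is shortest. Extend every piece by $\xi_V\to V$ at each end $V$ where an edge was deleted. The interior non-colliders of the extended pieces are tails of links and differ from $X$ and $Y$. So each extended piece yields a nonzero precision entry.

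Consequently, there is a sequence of components $\mathbf B_0,\dots,\mathbf B_k$, each with at least two elements, such that the blocks

$$a=A_{\mathbf B_0,X},\qquad Q_i=Q_{\mathbf B_{i-1},\mathbf B_i}\ \ (1\le i\le k),\qquad b=A_{\mathbf B_k,Y}$$

are all nonzero. Take a shortest such sequence. Its members are distinct, and

$$A_{\mathbf B_i,X}=0\ \ (i>0),\qquad A_{\mathbf B_i,Y}=0\ \ (i<k),\qquad Q_{\mathbf B_i,\mathbf B_j}=0\ \ (|i-j|>1).\tag{5}$$

*Step 2: choosing the shifts.* Fix $o$ such that $\ell=Ao$ has no zero entry, and set $\mu_V=0$ outside the $\mathbf B_i$. Let $m_i$ be the restriction of $\mu$ to $\mathbf B_i$. By Lemma 3, the $m_i$ are independent under $\mathcal P_s$. Let $\Gamma_i$ be the covariance matrix of $m_i$ after reweighting by $\exp(\ell_{\mathbf B_i}^\top m_i)$.

Apply Lemma 14 to $\mathbf B_0,\dots,\mathbf B_k$ in turn. At stage $i$, use the nonzero row vector $a^\top\Gamma_0Q_1\cdots\Gamma_{i-1}Q_i$ on the left (just $a^\top$ if $i=0$). On the right, use a nonzero column of $Q_{i+1}$, or $b$ if $i=k$. This gives shifts with

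$$\kappa=a^\top\Gamma_0Q_1\Gamma_1\cdots Q_k\Gamma_kb\ne0.$$

*Step 3: small shifts.* Let $\Phi(t_0,\dots,t_k)$ be the covariance of $a^\top m_0$ and $b^\top m_k$ under $\mathcal P_s$ reweighted by

$$\exp\Big(\ell^\top\mu-\frac{t_0}2\sum_{i=0}^km_i^\top Q_{\mathbf B_i,\mathbf B_i}m_i-\sum_{i=1}^kt_i\,m_{i-1}^\top Q_im_i\Big).$$

By (4) and (5), the model with shifts $\varepsilon\mu$ satisfies

$$\partial_X\partial_Y\log q\,(o/\varepsilon)=\varepsilon^2\,\Phi(\varepsilon^2,\dots,\varepsilon^2).\tag{6}$$

The function $\Phi$ is analytic. It vanishes if $t_i=0$ for some $i\geq1$, because $m_0$ and $m_k$ are then independent. So near the origin $\Phi=t_1\cdots t_k\Psi$, with $\Psi$ analytic and $\Psi(0)=\partial_{t_1}\cdots\partial_{t_k}\Phi(0)$.

To compute this derivative, set $t_0=0$. Under weights $e^{-tH}$, the derivative of $\mathrm{Cov}(u,v)$ in $t$ is

$$-\mathbb E\big[(u-\mathbb Eu)(v-\mathbb Ev)(H-\mathbb EH)\big].$$

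For $k\geq 1$, take $H=m_{k-1}^\top Q_km_k$. At $t_k=0$, the vector $m_k$ is independent of the other $m_i$ and has covariance $\Gamma_k$. Therefore

$$\partial_{t_k}\Phi\big|_{t_k=0}=-\mathrm{Cov}\big(a^\top m_0,\ (Q_k\Gamma_kb)^\top m_{k-1}\big).$$

The right side has the same form as $\Phi$, with one component fewer. For a single component, the covariance at the origin is $a^\top\Gamma_0b$. Induction therefore gives $\Psi(0)=(-1)^k\kappa$.

Thus (6) equals $(-1)^k\kappa\,\varepsilon^{2k+2}+O(\varepsilon^{2k+4})$, which is nonzero for small $\varepsilon>0$. ■
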